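# The storage needed to combine quadratic termination with monotonic eigenvalues

Claude

*Autonomous unpublished manuscript*

Fletcher (1970) gave up quadratic termination in exchange for a monotonic eigenvalue property. The cost of keeping both is determined here for updating schemes which use exact semialgebraic arithmetic and accept any initial matrix and any steps. Termination means that the approximation becomes equal to the inverse hessian. Beyond the $n(n+1)/2$ numbers in the matrix, $\lfloor n^2/4\rfloor$ further numbers are sufficient. For termination after any $n$ independent steps, this is optimal when $n$ is odd and within one of optimal when $n$ is even. At most $n$ numbers can be saved by allowing any fixed number of steps, however large, and asking for termination on only almost all of them. If the steps are guaranteed to be independent, termination in $n$ steps still needs $n^2/6-O(n)$ further numbers. No hereditary property, invariance or continuity is assumed.

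## 1. Motivation

A variable metric algorithm maintains a positive definite matrix $H$, with inverse $\Gamma$, and revises it after seeing a step $\delta$ and the resulting change $\gamma$ in the gradient. On a quadratic function of $n$ variables with positive definite hessian $G$ we have $\gamma=G\delta$, and $H$ is meant to approach $G^{-1}$.

In the absence of linear searches, two kinds of guarantee are familiar. The symmetric rank one formula gives $H=G^{-1}$ after $n$ independent steps unless it breaks down, but its intermediate matrices can be arbitrarily bad. The Davidon–Fletcher–Powell formula

$$H^*=H+\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}\tag{1}$$

does not usually terminate, but whatever the step, it moves no eigenvalue of $HG$ away from 1. Fletcher (1970) called this Property 1 and proved it for a convex class of formulae which includes the BFGS formula. The eigenvalue bounds which it implies are used in the modern analysis of these methods (Rodomanov and Nesterov, 2020).

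Fletcher felt obliged to choose between the two guarantees. His reason was that, among corrections built from $\delta$ and $H\gamma$, only the rank one formula is hereditary, that is, keeps the equations $H\gamma=\delta$ of earlier steps. This argument leaves several ways out:

- One may store a few more vectors. Dixon (1973), Davidon (1975), and Ansari-Önnestam and Forsgren (2024) obtain forms of termination without linear searches in this way.
- One may give up the hereditary property and wait longer. Broyden's method solves linear equations in $2n$ steps without it (Gay, 1979).
- One may use corrections of high rank, or switch discontinuously between formulae.

This paper shows that, for arbitrary steps, no combination of these devices reconciles termination with Property 1 cheaply. The storage must rise from about $\frac12n^2$ to about $\frac34n^2$, and that amount is enough.

I know of no earlier storage bound of this kind for variable metric methods. The closest results concern streams of linear equations. Raz (2016) showed that solving random equations modulo 2 needs either quadratic memory or exponentially many equations. Dagan, Kur and Shamir (2019) and Sharan, Sidford and Valiant (2019) proved quadratic memory bounds for related real problems. These results do not settle the present question, because a variable metric algorithm already has quadratic memory in $H$. It is necessary to show that Property 1 makes this memory unavailable as working space.

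## 2. Updating schemes

A *run* consists of positive definite matrices $H_0$ and $G$ and non-zero steps $\delta_1,\delta_2,\ldots$, with $\gamma_k=G\delta_k$. A *scheme* carries a state $w_k$, which is a finite list of real numbers, and computes

$$w_0=f_0(H_0),\qquad w_k=f_k(w_{k-1},\delta_k,\gamma_k),\qquad H_k=h_k(w_k)\quad(k\geq1).\tag{2}$$

The maps need only be defined on arguments which occur in runs. They are required to be *semialgebraic*, meaning that their graphs are finite unions of sets defined by polynomial equations and inequalities. This covers any program whose $k$th iteration uses a bounded number of arithmetic operations, square roots, comparisons and eigenvalue calculations. Some such restriction is needed to prevent many numbers being packed into the digits of one.

Let $W_k$ be the set of states which occur after $k$ steps. The *storage* of the scheme is

$$d=\sup_k\,\dim W_k .$$

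A program which carries $d$ real numbers between iterations has storage at most $d$. Nothing is charged for constants, the iteration count, pivot orders, or working space used within an iteration. We write

$$N=\tfrac12n(n+1),\qquad \mu_j=jn-\tfrac12j(j-1).$$

Here $\mu_j$ is the dimension of the set of symmetric matrices of rank at most $j$, and also of the set of positive semi-definite matrices of rank $j$.

*Definition:* A scheme has **Property 1** if, in every run, each $H_k$ is symmetric positive definite and, for each $i$, the $i$th largest eigenvalue of $H_kG$ lies in the closed interval between 1 and the $i$th largest eigenvalue of $H_{k-1}G$.

As in Fletcher's definition, the steps are arbitrary. The equation $H_k\gamma_k=\delta_k$ is not required, so a scheme may leave $H$ unchanged while it collects information.

A scheme has *terminated* when $H_k=G^{-1}$. This is the condition for the step $-H_kg$, where $g$ is the gradient, to reach the minimum whatever the linear term of the function.

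## 3. A scheme with both properties

Keep $H$ as a sum $A+B$, starting from $A=0$ and $B=H_0$. If $B\gamma=0$, change nothing. Otherwise put

$$p=\delta-A\gamma,\qquad A^*=A+\frac{pp^T}{p^T\gamma},\qquad B^*=B-\frac{B\gamma\gamma^TB}{\gamma^TB\gamma}.\tag{3}$$

No novelty is claimed for these formulae. The splitting goes back to Fletcher and Powell (1963), and the sum is the multiple secant form of (1) (see Schnabel, 1983).

What matters here is that the ranks of $A$ and $B$ add up to $n$, so that their pivoted Cholesky factors together contain at most $N+\lfloor n^2/4\rfloor$ numbers. Theorem 1 (Section 6) verifies that the scheme has Property 1 and terminates as soon as the steps span the space.

Either property alone needs storage only $N$. Formula (1) gives Property 1. For termination one can store $A$ alone and report the unit matrix until $A$ is non-singular, which even keeps $H$ positive definite.

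## 4. Lower bounds

Scheme (3) is close to the best possible under each of the three specifications in **Table 1**. In each case termination is required for every $H_0$ and $G$.

**Table 1. Extra storage $d-N$. In each row $\lfloor n^2/4\rfloor$ is sufficient.**

| Property 1 required for | Termination required | Necessary | Theorem |
|---|---|---|---|
| all steps | after any $n$ independent steps | $\lfloor (n^2-1)/4\rfloor$ | 2 |
| all steps | at step $t$, for almost all sequences, with $t$ as large as desired | $\lfloor n^2/4\rfloor-n$ | 3 |
| independent steps only | after any $n$ independent steps | $(n-1)(n-4)/6$, for $n\geq8$ | 4 |

The second row is the main result. The number $t$ may depend on $n$, $H_0$ and $G$. One might expect a scheme with few spare vectors to learn $G$ a piece at a time, and so exchange storage for iterations. Theorem 3 shows that this exchange can save at most one vector.

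The proof has three parts.

1. If every step is orthogonal to a vector $u$, the data cannot distinguish $G$ from $G+\tau uu^T$. Property 1 then restricts how $u^THu$ can change (Lemma 1). A scheme must therefore rule out such a hyperplane before it terminates.
2. If $H_0-G^{-1}$ has rank one, then $H_k-G^{-1}$ never has higher rank. Only $n$ of the $N$ numbers in $H_k$ are then free to record anything about the steps.
3. With fewer than $\lfloor n^2/4\rfloor$ numbers, steps confined to an unknown hyperplane cannot be told apart from steps in general position, however long the sequence (Lemma 2).

The third row shows that the cost does not come only from detecting dependence. When independence is guaranteed, a scheme with little storage can be brought to the last step with $H$ still arbitrarily close to $H_0$. At that point it has in effect to hold both $H_0$ and nearly all of $G$.

## 5. Scope of the results

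The bounds concern exact termination of deterministic schemes in exact arithmetic. They do not limit rates of convergence. Nor do they cover termination at a time which depends on the steps and has no upper bound. The hard cases in Theorem 3 are those in which $H_0-G^{-1}$ has low rank.

Two features of the model are essential. One is that the steps are arbitrary: an algorithm which chooses its own directions can use the conjugate gradient recurrence to find the minimum with a few vectors. The other is that $H_0$ is an input, as it is when an algorithm enters a region where the function is quadratic. If $H_0$ were a constant of the program, one could store $A$ alone and report $H_0$ until the end.

Within this model, the choice which Fletcher made is forced on every scheme which stores one symmetric matrix and $o(n)$ vectors. The leading constant is settled in the first two rows of Table 1. In the third row the gap between $1/6$ and $1/4$ remains open.

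## 6. Some theorems

Throughout, $n\geq2$. A set or map is semialgebraic *over* a field $\mathbb F\subset\mathbb R$ if its defining polynomials can be taken with coefficients in $\mathbb F$. A list of numbers is *generic* over $\mathbb F$ if its entries are algebraically independent over $\mathbb F$. For a symmetric matrix this refers to the upper triangle. If $\mathbb F$ is countable, almost every list is generic. Every scheme is semialgebraic over some countable field.

The following standard facts are used (Bochnak, Coste and Roy, 1998, Chapters 2 and 5).

**(a)** Sets obtained from semialgebraic sets by logical operations and real quantifiers are semialgebraic over the same field. So is the set of points at which the fibre of a semialgebraic set has a given dimension.

**(b)** Dimension is not increased by semialgebraic maps. It is preserved by injective semialgebraic maps and by closure. If the fibres of $Z$ over a non-empty set $Y$ all have dimension at least $e$, then $\dim Z\geq\dim Y+e$. A semialgebraic set has full dimension exactly when it has non-empty interior.

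**(c)** If $Z$ is semialgebraic over $\mathbb F$ and $z\in Z$, the transcendence degree of $\mathbb F(z)$ over $\mathbb F$ is at most $\dim Z$.

Three consequences will be needed, for sets and maps which are semialgebraic over $\mathbb F$. The value of a map at $z$ is algebraic over $\mathbb F(z)$. A set containing a generic point has non-empty interior. A non-empty fibre of $Z$ over a generic point of $\mathbb R^N$ has dimension at most $\dim Z-N$.

**Theorem 1:** *Scheme* (3) *has Property* 1, *has storage at most $N+\lfloor n^2/4\rfloor$, and gives $H=G^{-1}$ once the steps span $\mathbb R^n$.*

**Proof:** Let $S$ be the span of the steps so far. We show by induction that $A=\sum_i p_ip_i^T/p_i^TGp_i$ for a conjugate basis $\{p_i\}$ of $S$, and that $B$ is positive semi-definite with null space $GS$.

Given this, $B\gamma=0$ exactly when $\delta\in S$. Otherwise, since $AG$ is the conjugate projection on to $S$, the vector $p$ is non-zero and conjugate to $S$, and $p^T\gamma=p^TGp$. Also $B^*$ is positive semi-definite, with null space spanned by $GS$ and $\gamma$. This completes the induction.

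Put $q=Gp$. Then $Aq=0$ and $\gamma-q\in GS$, so $Hq=B\gamma$ and $q^THq=\gamma^TB\gamma$. Thus (3) is formula (1) applied to the pair $(p,Gp)$. Theorem 1 of Fletcher (1970) states that (1) has Property 1 for any step, so (3) has it too.

When $S=\mathbb R^n$ we have $A=G^{-1}$ and $B=0$. When $\dim S=r$, the pair $(A,B)$ lies in a set of dimension $\mu_r+\mu_{n-r}=N+r(n-r)$.

**Lemma 1:** *The following hold in every run of a scheme with Property* 1.

(i) *The eigenvalues of $H_kG$ lie in the smallest interval containing* 1 *and the eigenvalues of $H_0G$. Also $\operatorname{rank}(H_k-G^{-1})\leq\operatorname{rank}(H_0-G^{-1})$.*

(ii) *If $u$ is orthogonal to $\delta_1,\ldots,\delta_k$ and $v=G^{-1}u$, then*

$$u^TH_ku\leq u^TH_0u,\qquad v^T\Gamma_kv\leq v^T\Gamma_0v.\tag{4}$$

**Proof:** The rank of $H-G^{-1}$ is the number of eigenvalues of $HG$ different from 1, so (i) follows from the definition.

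For $\tau>0$, the hessian $G_\tau=G+\tau uu^T$ produces the same data as $G$, and hence the same $H_k$. By (i),

$$\lambda_{\max}(H_kG_\tau)\leq\max\{1,\lambda_{\max}(H_0G_\tau)\}.$$

Dividing by $\tau$ and letting $\tau\to\infty$ gives the first inequality in (4).

Since $v^T\gamma_i=0$ for each $i$, the hessian defined by $G_\tau^{-1}=G^{-1}+\tau vv^T$ also produces the same data. The bound in (i) on the least eigenvalue gives

$$\lambda_{\max}(\Gamma_kG_\tau^{-1})\leq\max\{1,\lambda_{\max}(\Gamma_0G_\tau^{-1})\},$$

and the second inequality follows in the same way.

**Theorem 2:** *If a scheme has Property* 1, *and $H_n=G^{-1}$ in every run whose first $n$ steps are independent, then $d\geq N+\lfloor(n^2-1)/4\rfloor$.*

**Proof:** Since $H_n$ takes every positive definite value, $d\geq N$, which settles $n=2$. Otherwise put $k=\lfloor(n-1)/2\rfloor$, and consider runs with $G=\Gamma_0$ and $k$ independent steps. In these $H_k=H_0$, so $w_k$ determines $H_0$. We show that it also determines the span of the steps.

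Suppose that two such runs reach the same state, with spans $S\neq S'$. Since $2k<n$, there is a vector $y\neq0$ orthogonal to both. Changing the hessian to $G=\Gamma_0+yy^T$ alters the data of neither run.

The vector $G^{-1}y$ is not in $S'$, because $y^TG^{-1}y>0$. A real vector space is not the union of two proper subspaces. Hence there is a vector $u$ which is orthogonal to $S'$, is not orthogonal to $S$, and has $u^TG^{-1}y\neq0$.

Choose $n-k$ vectors orthogonal to $u$ which together with $S$ span $\mathbb R^n$, and append them to both runs. The two runs give the same $H_n$, and the first shows that $H_n=G^{-1}$. In the second, every step is orthogonal to $u$. So (4) gives $v^TGv\leq v^T\Gamma_0v$ for $v=G^{-1}u$, whence $y^Tv=0$. This is a contradiction.

Now take the steps to be the columns of $\binom{I}{M}$, where $M$ is $(n-k)\times k$. The map $(H_0,M)\mapsto w_k$ is injective, so $d\geq N+k(n-k)$, which is the stated bound.

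**Lemma 2:** *Let $\nu\geq2$, and let $a,s_1,\ldots,s_t\in\mathbb R^{\nu-1}$ be jointly generic over a field $\mathbb F\subset\mathbb R$. Put $\delta_k=(s_k,a^Ts_k)\in\mathbb R^\nu$, so that every $\delta_k$ is orthogonal to $(a,-1)$. Let $w_0,\ldots,w_t$ be real lists such that $w_0$ is algebraic over $\mathbb F$ and $w_k$ is algebraic over $\mathbb F(w_{k-1},\delta_k)$. Suppose that each $\mathbb F(w_k)$ has transcendence degree less than $\lfloor\nu^2/4\rfloor$ over $\mathbb F$. Then*

(i) *each $\delta_k$ is generic over $\mathbb F(w_{k-1})$;*

(ii) *$\mathbb F(a,w_t)$ has transcendence degree at least $\lceil\nu/2\rceil$ over $\mathbb F(w_t)$.*

**Proof:** Put $l=\nu-1$ and $c=\lfloor\nu/2\rfloor$. The partial derivatives with respect to the entries of $a,s_1,\ldots,s_t$ extend uniquely to the real numbers algebraic over $\mathbb F(a,s_1,\ldots,s_t)$. Each such number $z$ therefore has a differential $\mathrm dz$, which is a real vector. For a list $w$, let $D(w)$ be the span of the differentials of its entries. By the Jacobian criterion, $\dim D(w)$ is the transcendence degree of $\mathbb F(w)$ over $\mathbb F$ (Lang, 2002, Chapter VIII, §5).

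Define

$$C_k=\{x\in\mathbb R^l:\ x^T\mathrm da\in D(w_k)\},\qquad \mathbb L_k=\mathbb F(a,w_k).$$

The subspace $C_k$ describes, to first order, what $w_k$ reveals about $a$. Let $\theta_k$ be the transcendence degree of $\mathbb L_k$ over $\mathbb F(a)$. Since $C_k$ is isomorphic to $D(w_k)\cap D(a)$,

$$\dim D(w_k)=\dim C_k+\theta_k.\tag{5}$$

Three observations are needed.

First, $s_k$ is generic over $\mathbb L_{k-1}$, because that field is algebraic over $\mathbb F(a,s_1,\ldots,s_{k-1})$.

Secondly, $C_k$ has a basis with entries in $\mathbb L_k$. To see this, take a transcendence basis of $\mathbb L_k$ over $\mathbb F$. Its differentials are independent. Differentiating minimal polynomials expresses $\mathrm da$ and $\mathrm dw_k$ in terms of them, with coefficients in $\mathbb L_k$. So $C_k$ is found by solving linear equations over $\mathbb L_k$.

Thirdly, $C_0=0$ and

$$C_k\subset C_{k-1}+\mathbb Rs_k.\tag{6}$$

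Indeed $\mathrm d(a^Ts_k)=a^T\mathrm ds_k+s_k^T\mathrm da$, so any $x\in C_k$ satisfies

$$x^T\mathrm da=\omega+b^T\mathrm ds_k+\beta s_k^T\mathrm da$$

for some $\omega\in D(w_{k-1})$, vector $b$ and scalar $\beta$. Neither $\omega$ nor $\mathrm da$ has a component along $\mathrm ds_k$. Hence $b=0$ and $x-\beta s_k\in C_{k-1}$.

We now prove that

$$\dim C_k<c\quad\text{for every }k.\tag{7}$$

If not, then by (6) there is a first $k$ with $\dim C_k=c$, and all earlier dimensions are smaller. Since $\lfloor\nu^2/4\rfloor=c+c(l-c)$, equation (5) gives $\theta_k<c(l-c)$.

Take an $l\times c$ basis matrix of $C_k$, with entries in $\mathbb L_k$, in which $c$ of the rows form a unit matrix. Its other $c(l-c)$ entries satisfy a non-zero polynomial relation over $\mathbb F(a)$. Write these entries as ratios of $c\times c$ minors and multiply by a sufficiently high power of the common denominator. The result is a non-zero polynomial $P(x_1,\ldots,x_c)$ in $c$ vectors, with coefficients in $\mathbb F(a)$. It is multiplied by a positive power of the determinant under a change of basis, and it vanishes on every basis of $C_k$.

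Call a subspace *free* if it lies in the span of some real vectors $x_1,\ldots,x_c$ with $P(x_1,\ldots,x_c)\neq0$. Then $C_0$ is free, and so is any subspace of a free subspace.

Suppose that $i\leq k$ and that $C_{i-1}$ is free. Let $x_1,\ldots,x_r$ be a basis of $C_{i-1}$ over $\mathbb L_{i-1}$, where $r<c$. Then $P(x_1,\ldots,x_r,\cdot,\ldots,\cdot)$ is a non-zero polynomial over $\mathbb L_{i-1}$. It remains non-zero when the generic vector $s_i$ is substituted for its next argument. So $C_{i-1}+\mathbb Rs_i$ is free, and by (6) so is $C_i$. By induction $C_k$ is free, contrary to the choice of $P$. This proves (7).

By (7), $C_{k-1}$ is a proper subspace of $\mathbb R^l$ defined over $\mathbb L_{k-1}$, so it does not contain $s_k$. Suppose that $b^T\mathrm ds_k+\beta s_k^T\mathrm da\in D(w_{k-1})$. Then $b=0$ as before, and $\beta s_k\in C_{k-1}$ forces $\beta=0$. Thus the $\nu$ entries of $\delta_k$ have independent differentials modulo $D(w_{k-1})$, which is (i).

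The degree in (ii) is $l-\dim C_t$, which by (7) is at least $\nu-c$.

**Theorem 3:** *Let $1\leq j\leq n$, and let a scheme have Property* 1 *and storage*

$$d<N+\lfloor n^2/4\rfloor-\mu_j.$$

*Then for almost every $G$, every positive definite $H_0$ with $1\leq\operatorname{rank}(H_0-G^{-1})\leq j$, and every $t\geq1$, there is a non-empty open set of sequences $(\delta_1,\ldots,\delta_t)$ on which $H_t\neq G^{-1}$.*

Since $\mu_1=n$, the case $j=1$ gives the second row of Table 1.

**Proof:** Let the scheme be semialgebraic over a countable field $\mathbb F_0$, and let $G$ be generic over $\mathbb F_0$. The set

$$\{(w,G'):\ w\in W_k,\ G'\text{ positive definite},\ \operatorname{rank}(h_k(w)-G'^{-1})\leq j\}$$

has dimension at most $d+\mu_j$. Its fibre over $G$ therefore has dimension at most $d+\mu_j-N<\lfloor n^2/4\rfloor$.

Fix $H_0$ and $t$, and put $\mathbb F=\mathbb F_0(G,H_0)$. Let $W_k'$ be the set of states reached after $k$ steps with this $H_0$ and $G$. It is semialgebraic over $\mathbb F$. For $k\geq1$ it lies in the fibre above, by Lemma 1(i), and $W_0'$ is a single point. Hence

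$$\dim W_k'<\lfloor n^2/4\rfloor\quad\text{for every }k.\tag{8}$$

Consider the vectors $u$ which satisfy at least one of

$$u^T(G^{-1}-H_0)u>0,\qquad u^TG^{-1}(G-\Gamma_0)G^{-1}u>0.\tag{9}$$

They form an open set which is invariant under non-zero scaling. It is not empty: if the first inequality never holds then $G^{-1}\preceq H_0$, so $G-\Gamma_0$ is positive semi-definite and non-zero. We may therefore choose $a,s_1,\ldots,s_t$ jointly generic over $\mathbb F$ with $u=(a,-1)$ in this set.

Run the scheme on the steps $\delta_k=(s_k,a^Ts_k)$, obtaining states $w_k$. All the steps are orthogonal to $u$, so (4) and (9) show that $h_t(w_t)\neq G^{-1}$. By (8) and (c), Lemma 2 applies with $\nu=n$.

It remains to pass from this one sequence to an open set. Put

$$Z_t=\{w\in W_t':h_t(w)\neq G^{-1}\}.$$

Working backwards, let $Z_{k-1}$ consist of those $w\in W_{k-1}'$ for which the set

$$\{\delta\neq0:\ f_k(w,\delta,G\delta)\in Z_k\}\tag{10}$$

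has non-empty interior. Every $Z_k$ is semialgebraic over $\mathbb F$.

Suppose that $w_k\in Z_k$. For $w=w_{k-1}$, the set (10) is semialgebraic over $\mathbb F(w_{k-1})$ and contains $\delta_k$. By Lemma 2(i), $\delta_k$ is generic over that field, so (10) has non-empty interior and $w_{k-1}\in Z_{k-1}$. Since $w_t\in Z_t$, it follows that $w_0\in Z_0$.

Now work forwards. By (b) and induction, the sequences of $k$ steps which lead from $w_0$ into $Z_k$ form a set of dimension $nk$. For $k=t$, the interior of this set is the open set required.

**Theorem 4:** *Let $n\geq8$, and admit only runs of at most $n$ independent steps. If a scheme has Property* 1 *on these runs and always gives $H_n=G^{-1}$, then $d\geq N+(n-1)(n-4)/6$.*

**Proof:** Lemma 1 remains valid, because its proof does not alter the steps. Put

$$\alpha=(n-1)\sqrt{2/3},\qquad \nu=\lfloor\alpha\rfloor,\qquad j=n-\nu.$$

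For $n\geq8$ we have $\frac32\nu>\frac32(\alpha-1)\geq n-1$, so $j\leq\nu/2+1$. Also

$$\lfloor\nu^2/4\rfloor\geq\tfrac14(\alpha^2-2\alpha)\geq\tfrac16(n-1)(n-4),$$

$$\mu_j-n=\tfrac12n(n-1)-\tfrac12\nu(\nu+1)\geq\tfrac16(n-1)^2.$$

It is therefore enough to assume that $d-N<\lfloor\nu^2/4\rfloor$ and to deduce that $d-N\geq\mu_j-n$.

Let $\mathcal A$ be the set of pairs $(G,H_{n-1})$ which occur in runs. Any $n-1$ independent steps can be completed to a basis by a coordinate vector. The pair is then a semialgebraic function of $w_{n-1}$, the index of that vector, and $\gamma_n$. Hence $\dim\mathcal A\leq d+n$.

We show that the closure of $\mathcal A$ contains $(\Gamma_0+X,H_0)$ for every $H_0$ and every positive semi-definite $X$ of rank $j$. These pairs form a set of dimension $N+\mu_j$, so the theorem will follow.

By density, $H_0$ may be taken generic over the field of the scheme. For each $k\geq1$, the states with $h_k(w)=H_0$ then form a set of dimension at most $d-N<\lfloor\nu^2/4\rfloor$. Put $G=\Gamma_0+X$. A linear change of variables preserves the states and the properties of the scheme, so we may suppose that

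$$H_0=I,\qquad G=\operatorname{diag}(\lambda_1,\ldots,\lambda_j,1,\ldots,1),\qquad\lambda_i>1.$$

Let $\mathbb F$ be a countable field which contains the $\lambda_i$ and over which the transformed scheme is semialgebraic. Let $V$ be the span of $e_{j+1},\ldots,e_n$, identified with $\mathbb R^\nu$.

Steps in $V$ produce the same data as they would with the hessian $I$, so they leave $H_k=I$. Lemma 2 therefore applies in $V$ with $t=\nu-1$. Its steps are independent, and they lead to some state $w$.

Consider all $a'$ such that $(a',-1)$ is normal to some sequence of $\nu-1$ independent steps in $V$ leading to $w$. This set is semialgebraic over $\mathbb F(w)$ and contains $a$. By Lemma 2(ii) and (c) it has dimension at least $\lceil\nu/2\rceil$. The normals $(a',-1)$ therefore span a space of dimension at least $\lceil\nu/2\rceil+1\geq j$. So there are $j$ sequences, all leading to $w$, whose normals $z_1,\ldots,z_j\in V$ are independent.

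Choose $x_1,\ldots,x_j\in V$ with $z_i^Tx_i=1$ and $z_i^Tx_r=0$ for $r\neq i$. For $\eta>0$, append the same steps

$$x_1-\eta e_1,\ \ldots,\ x_j-\eta e_j$$

to each sequence. This gives $j$ runs of $n-1$ independent steps, all ending with the same matrix $H(\eta)$. Every step of the $i$th run is orthogonal to $u_i=e_i+\eta z_i$. Thus $H(\eta)$ satisfies (4) for all of $u_1,\ldots,u_j$.

By Lemma 1(i), $H(\eta)$ has a positive definite limit point $\bar H$ as $\eta\to0$, and $\operatorname{rank}(\bar H-G^{-1})\leq j$. In the limit, (4) gives $e_i^T\bar He_i\leq1$ and $e_i^T\bar H^{-1}e_i\leq1$ for $i\leq j$. Therefore

$$e_i^T(\bar H-I)\bar H^{-1}(\bar H-I)e_i=e_i^T(\bar H+\bar H^{-1}-2I)e_i\leq0,$$

so that $\bar He_i=e_i$.

It follows that $\bar H-G^{-1}$ is block diagonal, with a non-singular leading block of order $j$. Its rank is at most $j$, so the other block vanishes, and $\bar H=I=H_0$. Hence $(G,H_0)$ lies in the closure of $\mathcal A$, as required.

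## 7. Acknowledgement

The question answered by Lemma 2, and the idea of following a subspace of known equations which grows by at most one at each step, are taken from the work of Raz (2016) over the field of two elements. Here differentials and the polynomial $P$ replace his probabilistic estimates. The proof of Theorem 2 resembles the argument of Dagan, Kur and Shamir (2019) that a streaming algorithm must not confuse two subspaces of half the dimension.
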